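# When Regularized Distribution Matching Distillation Hides Its Input

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized Distribution Matching Distillation (RDMD) trains a one-step translator by adding a transport cost, with coefficient $\lambda$, to a diffusion-based KL loss. For regular densities, its optimum is known to approach the optimal transport (OT) map as $\lambda\to0$. We show that such an approximation cannot in general be extended to the information carried by the output. We consider the quadratic cost and arbitrary compactly supported distributions. If the weighting of the noise levels satisfies $\int\omega_t t^{-2}dt<\infty$, the input is an explicit function of the optimal output for every $\lambda>0$, even when the OT map is many-to-one. This condition is sharp. For weightings $\omega_t\sim t^\beta$ with $1<\beta<3$, we find how much output noise erases the hidden signal as $\lambda\to0$. Noise well below $\lambda^{1/\beta}$ leaves the input recoverable. Vanishing noise well above that level raises the reconstruction error to that of the limiting OT plan.

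## 1. Introduction

Many unpaired image-to-image (I2I) problems require a model to discard information. A photograph, for example, contains more than the map drawn from it. Cycle-consistent models evade this requirement by storing the missing content in a faint signal added to the output (Chu et al., 2017). This is usually attributed to the reconstruction loss, which suggests that one-sided methods should be free of it.

RDMD (Rakitin et al., 2024) is a one-sided method with a theoretical guarantee. For regular source and target densities, its optimal generator converges in probability to the OT map as $\lambda\to0$. If the target lies on a lower-dimensional manifold, the OT map does discard information. One may therefore hope to strengthen the guarantee, so that for small $\lambda$ the generator forgets approximately what the OT map forgets.

We show when this fails and how much noise restores it. All results concern the exact optimum, the quadratic cost and compactly supported distributions. Our contributions are as follows.

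1. We characterize the weightings for which the optimum is invertible for every source and target. The inverse uses only the two score functions that RDMD already maintains (Theorem 3.1).
2. For weightings of order $1<\beta<3$, we prove that $\lambda^{1/\beta}$ is the noise scale at which the hidden signal disappears, and identify the whole limiting error curve. We also show that RDMD then selects a single OT plan. No densities or smoothness are needed (Theorem 3.2).
3. We bound the error of an explicit decoder for noisy outputs, both for these weightings and for weightings with a low-noise cut-off (Proposition 3.3).

## 2. Background

### 2.1. Diffusion and distribution matching

The source $\mu$ and the target $\nu$ are probability measures on the closed ball $B_R\subset\mathbb R^d$. We write $\gamma_t=\mathcal N(0,t^2I)$ and $\rho_t=\rho*\gamma_t$, and identify absolutely continuous measures with their densities. The letter $\varepsilon$ denotes a standard Gaussian vector independent of everything else.

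Given a weighting $\omega\ge0$ with $0<\int_0^T\omega_t\,dt<\infty$, the distribution matching loss (Yin et al., 2024) of an output law $\rho$ is
$$\mathcal D(\rho)=\int_0^T\omega_t\,\mathrm{KL}(\rho_t\|\nu_t)\,dt .$$

A *plan* $\pi$ is the law of an input–output pair $(X,Y)$ with $X\sim\mu$ and $Y\in L^2$. RDMD minimizes
$$\mathcal L^\lambda(\pi)=\mathcal D(\mathrm{Law}\,Y)+\lambda\,\mathbb E|X-Y|^2. \tag{1}$$
Plans include deterministic generators $Y=G(X)$ and generators with an extra noise input.

### 2.2. Optimal transport and loss of information

Let $\mathcal W_p$ be the Wasserstein distance and $\mathrm{OT}=\mathcal W_2^2(\mu,\nu)$. An *OT plan* is a coupling of $\mu$ and $\nu$ with cost $\mathrm{OT}$. We measure what an observation $W$ forgets about $X$ by
$$\mathrm{mmse}(X\mid W)=\mathbb E\big|X-\mathbb E[X\mid W]\big|^2 .$$

A plan is *invertible* if $X$ is almost surely a function of $Y$. The pair $(\mu,\nu)$ is *lossy* if some OT plan is not invertible. For example, the pair is lossy whenever $\mu$ has a density and $\nu$ gives positive mass to a point or to a $C^2$ submanifold of dimension less than $d$ (Appendix C).

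## 3. Main results

### 3.1. Exact inversion

We denote the minimizer of (1) by $\pi^\lambda=\mathrm{Law}(X,Y^\lambda)$ and its output law by $\rho^\lambda$. The difference between the fake and target scores is
$$g_t=\nabla\log\rho^\lambda_t-\nabla\log\nu_t .$$

**Theorem 3.1.** *Let $\mu,\nu$ be compactly supported, let $\lambda>0$, and set $\kappa=\int_0^T\omega_tt^{-2}dt$.*

*(a) If $\kappa<\infty$, the minimizer exists and is unique. Almost surely $X=F(Y^\lambda)$, where $F$ is the continuous map*
$$F(y)=y+\frac1{2\lambda}\int_0^T\omega_t\,\mathbb E\,g_t(y+t\varepsilon)\,dt. \tag{2}$$
*If $\mu$ has a density, the minimizer is a deterministic generator $G^\lambda$.*

*(b) If $\kappa=\infty$, every plan whose output leaves $\operatorname{supp}\nu$ with positive probability has infinite loss. In particular, for a non-atomic source and a finitely supported target, no plan of finite loss is invertible.*

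Thus any weighting that gives finite loss to a generator leaving the data manifold also makes the optimum retain the entire input.

### 3.2. Analysis of the hidden signal

Exact invertibility might be too fragile to matter. Our main theorem determines its robustness. We say that $\omega$ has *order $\beta$* if $\omega_t/t^\beta$ is bounded above and away from zero on $(0,T]$, and tends to $1$ as $t\to0$. Averaging the difference of the two denoisers uniformly over noise levels corresponds to $\beta=2$.

**Theorem 3.2.** *Let $\mu,\nu$ be compactly supported, let $\omega$ have order $\beta\in(1,3)$, and set $h=\lambda^{1/\beta}$. The following hold as $\lambda\to0$.*

*(a) The plans $\pi^\lambda$ converge weakly to an OT plan $\pi^0$. Its reconstruction error $v=\mathrm{mmse}_{\pi^0}(X\mid Y)$ is positive if and only if the pair is lossy.*

*(b) There is a continuous nondecreasing function $e:[0,\infty]\to[0,v]$, with $e(0)=0$ and $e(\infty)=v$, such that*
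$$\mathrm{mmse}(X\mid Y^\lambda+\tau\varepsilon)\to e(\theta)\qquad\text{whenever }\tau\to0\text{ and }\tau/h\to\theta\in[0,\infty].$$

*(c) For a lossy pair, $\mathcal W_1(\rho^\lambda,\nu)$ lies between two positive multiples of $h$. Otherwise it is $o(h)$.*

Informally, the output is $Y+hZ$, where $Y$ is the OT output and $Z$ encodes everything that $Y$ forgets. Appendix A characterizes $Z$ and $e$ by a variational problem.

Part (b) is a lower bound with a matching remedy. On a lossy pair with $\beta=2$, noise of size $o(\sqrt\lambda)$ asymptotically removes nothing. Vanishing noise much larger than $\sqrt\lambda$ removes the whole advantage over $\pi^0$, for every decoder.

Below the threshold, recovery needs no further training. For $0<\tau\le T$, define
$$F_\tau(w)=w+\frac1{2\lambda}\int_\tau^T\omega_t\,\mathbb E\,g_t\big(w+\sqrt{t^2-\tau^2}\,\varepsilon\big)\,dt .$$

**Proposition 3.3.** *Let $\mu,\nu$ be supported in $B_R$, and let $\mathcal E=\|F_\tau(Y^\lambda+\tau\varepsilon)-X\|_2$. The following bounds hold for small $\lambda$, with $C$ depending only on $d,R,T,\omega$.*

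*(a) If $\omega$ has order $\beta\in(1,3)$, then $\mathcal E\le\tau\sqrt d+C(\tau/h)^{(\beta-1)/2}$.*

*(b) If $\omega$ vanishes on $(0,t_0)$ for some $0<t_0<T$, and is bounded above and away from zero on $[t_0,T]$, then $\mathcal E\le C\tau\sqrt{\lambda^{-1}\log(1/\lambda)}$.*

The theorems are proved in Appendix A and the proposition in Appendix B.

## 4. Related work

**RDMD.** Rakitin et al. (2024), building on Liero et al. (2018), prove convergence for densities bounded above and below on bounded domains, with a convex target domain. This excludes lower-dimensional targets. A later version (ICML, 2026), of which we have seen only the abstract, also states that RDMD approximates the OT map. We know of no earlier result on the information retained by the optimum.

**Steganography in I2I** was observed for CycleGAN by Chu et al. (2017). Bashkirova et al. (2019) use noise as a defence, and Wu et al. (2024) exploit the effect for non-bijective translation. These works are empirical and concern cycle-consistent models. Objective (1) contains no reconstruction term.

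**Optimal transport.** Formula (2) is an Euler–Lagrange equation of the kind familiar from Jordan et al. (1998). The main work of this paper lies in Theorem 3.2.

Non-invertible plans are known to produce first-order effects. They make $\mathcal W_2^2$ non-differentiable (Alfonsi & Jourdain, 2020), and they give a linear smoothing error for discrete measures (Ding & Niles-Weed, 2022). Gigli (2011), Lott (2017) and Aussedat (2025) describe where, and in which normal directions, OT plans can split mass. That picture underlies Lemma A.6, although we do not use their theorems. Selecting a plan through a first-order expansion is an established approach for entropic OT; see, for example, Nenna et al. (2026).

## 5. Examples

### 5.1. Toy example

This calculation only illustrates the scaling, since its source is not compactly supported. Take $\mu=\mathcal N(0,1)$, $\nu=\delta_0$ and $\omega_t=t^2$, and restrict to linear generators $G(x)=rx$. The OT map is constant. The optimal $r$ solves
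$$r^2\arctan(T/r)=2\lambda(1-r),$$
so $r\sim2\sqrt{\lambda/\pi}$. At noise level $\tau=\theta\sqrt\lambda$, the reconstruction error $\tau^2/(\tau^2+r^2)$ tends to $\theta^2/(\theta^2+4/\pi)$.

### 5.2. Segment to segment

Let $\mu$ be uniform on $[-1,1]\times\{0\}$, let $\nu$ be uniform on $\{0\}\times[-1,1]$, and let $\kappa<\infty$. Every coupling is an OT plan, including the rotation by a right angle.

Replacing $Y_2$ by an independent copy preserves the transport cost. It does not increase $\mathcal D$, because each $\nu_t$ is a product measure. By uniqueness, $Y_2^\lambda$ is independent of $(X,Y^\lambda_1)$. Theorem 3.1 then makes $X$ a function of $Y_1^\lambda$ alone. Also $\mathcal D(\rho^\lambda)\le\lambda\,\mathrm{OT}\to0$, so $\rho^\lambda\to\nu$ weakly.

Thus the visible coordinate is independent of the input, while the vanishing coordinate determines it. The limit plan is $\mu\otimes\nu$. So for singular sources the limit need not be a map, even when OT maps exist.

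## 6. Discussion and limitations

When $\kappa<\infty$, the transport cost alone forces the RDMD optimum to be invertible. Closeness to an OT map therefore does not certify that source details have been removed.

Our results concern the exact optimum with exact scores, and we make no claim about trained networks. We do not model the sample-dependent weight normalization of Yin et al. (2024). The sharp threshold is proved for $1<\beta<3$. For cut-off weightings we only bound the necessary noise from below, and the sharp scale remains open there and for $\beta\ge3$. Our constants may depend on the dimension.

## References

- Alfonsi, A., Jourdain, B. Squared quadratic Wasserstein distance: optimal couplings and Lions differentiability. *ESAIM: Probab. Stat.*, 2020.
- Aussedat, A. Locality of centred tangent cones in the Wasserstein space. arXiv:2508.10837, 2025.
- Bashkirova, D., Usman, B., Saenko, K. Adversarial self-defense for cycle-consistent GANs. *NeurIPS*, 2019.
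- Chu, C., Zhmoginov, A., Sandler, M. CycleGAN, a master of steganography. arXiv:1712.02950, 2017.
- Ding, Y., Niles-Weed, J. Asymptotics of smoothed Wasserstein distances in the small noise regime. arXiv:2206.06452, 2022.
- Gigli, N. On the inverse implication of Brenier–McCann theorems and the structure of $(\mathcal P_2(M),W_2)$. *Methods Appl. Anal.*, 2011.
- Griffeath, D. A maximal coupling for Markov chains. *Z. Wahrsch. Verw. Gebiete*, 1975.
- ICML, 2026. One-step optimal transport via Regularized Distribution Matching Distillation. icml.cc/virtual/2026/poster/64688.
- Jordan, R., Kinderlehrer, D., Otto, F. The variational formulation of the Fokker–Planck equation. *SIAM J. Math. Anal.*, 1998.
- Liero, M., Mielke, A., Savaré, G. Optimal entropy-transport problems and a new Hellinger–Kantorovich distance between positive measures. *Invent. Math.*, 2018.
- Lott, J. On tangent cones in Wasserstein space. *Proc. Amer. Math. Soc.*, 2017.
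- Nenna, L., Pass, B., Pegon, P., Tocquec, L. First-order Γ-expansion for entropic optimal transport with non-degenerate costs. arXiv:2610.10257, 2026.
- Posner, E. Random coding strategies for minimum entropy. *IEEE Trans. Inf. Theory*, 1975.
- Rakitin, D., Shchekotov, I., Vetrov, D. Regularized Distribution Matching Distillation for one-step unpaired image-to-image translation. arXiv:2406.14762, 2024.
- Verdú, S. Mismatched estimation and relative entropy. *IEEE Trans. Inf. Theory*, 2010.
- Villani, C. *Optimal Transport: Old and New*. Springer, 2009.
- Wu, S., et al. StegoGAN: leveraging steganography for non-bijective image-to-image translation. arXiv:2403.20142, 2024.
- Yin, T., et al. One-step diffusion with Distribution Matching Distillation. *CVPR*, 2024.

## A. Theory

### A.1. Proof outline

Theorem 3.1 follows from a first variation (Section A.4). The proof of Theorem 3.2 has four steps.

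1. We write $Y^\lambda=Y'+hZ^\lambda$, with $Y'\sim\nu$ and $Z^\lambda$ uniformly integrable (Section A.5).
2. We show that the part of $Z^\lambda$ which lowers the cost can be read from the output alone. The KL loss must therefore pay for it, which gives a limit problem (Section A.6).
3. We show that the limit problem has a unique solution, which is again invertible (Section A.7).
4. Strong convexity makes the noisy output close in total variation to that of the limit model. This rules out any other encoding of the input that survives the noise (Section A.8).

### A.2. Assumptions and theorem statement

Throughout, $\mu$ and $\nu$ are supported in $B_R$. Here and in Sections A.5–A.8, $\omega$ has order $\beta\in(1,3)$ and $\lambda=h^\beta$. We set $q=(\beta+1)/2\in(1,2)$ and fix $p\in(1,q)$. Constants $C$ do not depend on $\lambda$, and $\Rightarrow$ denotes convergence in law.

Call a triple $(X,Y,Z)$ *admissible* if $\mathrm{Law}(X,Y)$ is an OT plan and $Z\in L^2$. Define
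$$K_s(Z)=\mathrm{KL}\big(\mathrm{Law}(Y,Z+s\varepsilon)\,\big\|\,\nu\otimes\gamma_s\big),$$
$$J(X,Y,Z)=\int_0^\infty s^\beta K_s(Z)\,ds-2\,\mathbb E\langle X-Y,Z\rangle .$$

**Theorem A.1.** *The functional $J$ has an admissible minimizer $(X,Y,Z)$, unique in law. For this minimizer, $\mathbb E[Z\mid Y]=0$ and $X$ is a function of $(Y,Z)$. With $J^*=\min J$,*
$$\min\mathcal L^\lambda=\lambda\,\mathrm{OT}+\lambda h\,(J^*+o(1)). \tag{3}$$
*Theorem 3.2 holds with $\pi^0=\mathrm{Law}(X,Y)$ and, for finite $\theta$,*
$$e(\theta)=\mathrm{mmse}(X\mid Y,Z+\theta\varepsilon).$$

### A.3. Theoretical background

We use the following standard facts.

**(F1)** KL is jointly weakly lower semi-continuous (Posner, 1975). KL and total variation do not increase under Markov kernels, and $2\,\mathrm{TV}^2\le\mathrm{KL}$. The Donsker–Varadhan inequality $\mathrm{KL}(\rho\|\nu)\ge\mathbb E_\rho f-\log\mathbb E_\nu e^f$ holds for nonnegative or $\rho$-integrable $f$ with $\mathbb E_\nu e^f<\infty$.

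**(F2)** For laws with finite second moments (Verdú, 2010),
$$\mathrm{KL}(\rho_t\|\nu_t)=\int_t^\infty r\,\mathbb E_{\rho_r}\big|\nabla\log(\rho_r/\nu_r)\big|^2\,dr .$$

**(F3)** For every OT plan there is a convex $R$-Lipschitz function $u$ on $\mathbb R^d$ with $X\in\partial u(Y)$ almost surely. An optimal coupling of two laws with finite second moments is given by a map if the first law has a density (Villani, 2009, Chapters 5 and 9).

**(F4)** For $X\in B_R$, $\mathrm{mmse}(X\mid W)$ is the infimum of $\mathbb E|X-\varphi(W)|^2$ over continuous $B_R$-valued $\varphi$. As a function of the joint law, it is therefore weakly upper semi-continuous and $4R^2$-Lipschitz in total variation. Its square root is $1$-Lipschitz in $X\in L^2$. It does not decrease when independent noise is added to $W$.

**Lemma A.2.**

*(a) For laws $\rho,\rho'$ with midpoint $\bar\rho$, and any reference law $\nu$,*
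$$\tfrac12\mathrm{KL}(\rho\|\nu)+\tfrac12\mathrm{KL}(\rho'\|\nu)\ge\mathrm{KL}(\bar\rho\|\nu)+\tfrac12\mathrm{TV}(\rho,\rho')^2 .$$

*(b) For any law $\rho$,*
$$\mathbb E_\rho\operatorname{dist}(\cdot,\operatorname{supp}\nu)^2\le8t^2\big(\mathrm{KL}(\rho_t\|\nu_t)+d\big).$$

*(c) If $U$ is bounded, $\mathbb E[U\mid Y]=0$ and $V\in L^2$, then*
$$\big\|\mathbb E[U\mid Y,V+s\varepsilon]\big\|_2\le\|U\|_\infty\|V\|_2/s .$$

*(d) If $Y\in L^2$ has law $\rho$, then $t^2|\nabla\log\rho_t(w)|\le|w|+\mathbb E|Y|$. If moreover $U$ is bounded and $\rho^\eta=\mathrm{Law}(Y+\eta U)$, then*
$$\frac d{d\eta}\mathrm{KL}(\rho^\eta_t\|\nu_t)=\mathbb E\big\langle U,\nabla\log(\rho^\eta_t/\nu_t)(Y+\eta U+t\varepsilon)\big\rangle .$$

*Proof.* (a) The left side equals $\mathrm{KL}(\bar\rho\|\nu)+\frac12\mathrm{KL}(\rho\|\bar\rho)+\frac12\mathrm{KL}(\rho'\|\bar\rho)$. Apply Pinsker's inequality to the last two terms.

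(b) Use (F1) with $f=\operatorname{dist}(\cdot,\operatorname{supp}\nu)^2/(4t^2)$. We have
$$\mathbb E_{\nu_t}e^f\le\mathbb Ee^{|\varepsilon|^2/4}=2^{d/2},\qquad \mathbb E_{\rho_t}f\ge\tfrac12\mathbb E_\rho f-d/4 .$$

(c) Put $W=V+s\varepsilon$, and apply Pinsker's inequality to $\mathrm{Law}(U\mid Y,W)$ and $\mathrm{Law}(U\mid Y)$. This bounds the squared left side by $2\|U\|_\infty^2I(U;W\mid Y)$. The mutual information is at most $I(V;W\mid Y)\le\|V\|_2^2/(2s^2)$.

(d) We have
$$t^2\nabla\log\rho_t(w)=\frac{\mathbb E[(Y-w)\gamma_t(w-Y)]}{\mathbb E\gamma_t(w-Y)} .$$
The weight $\gamma_t(w-Y)$ decreases with $|w-Y|$, so the norm of this ratio is at most $\mathbb E|w-Y|$.

For fixed $t$ and bounded $\eta$, Jensen's inequality gives $|\log\rho_t^\eta(w)|+|\log\nu_t(w)|\le C(1+|w|^2)$. Also $|\partial_\eta\rho_t^\eta(w)|\le C\,\mathbb E\gamma_{2t}(w-Y)$. We may therefore differentiate under the integral, obtaining $\int\partial_\eta\rho^\eta_t\,\log(\rho^\eta_t/\nu_t)$. Gaussian integration by parts, justified by the score bound, gives the formula. ∎

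### A.4. Existence and inversion of the minimizer

*Proof of Theorem 3.1.* (a) An OT plan has loss $\lambda\,\mathrm{OT}$. A minimizing sequence thus has bounded second moments and is tight. The loss is weakly lower semi-continuous by (F1) and Fatou's lemma, so a minimizer $\pi^\lambda$ exists.

Let $\tilde\pi$ be any plan, with output law $\tilde\rho$. The midpoint of $\tilde\pi$ and $\pi^\lambda$ has loss at least $\mathcal L^\lambda(\pi^\lambda)$. Hence Lemma A.2(a) gives
$$\mathcal L^\lambda(\tilde\pi)-\mathcal L^\lambda(\pi^\lambda)\ge\int_0^T\omega_t\,\mathrm{TV}(\tilde\rho_t,\rho^\lambda_t)^2\,dt. \tag{4}$$
Gaussian convolution is injective, so all minimizers have the same output law. They therefore have the same $F$.

By Lemma A.2(d), $|g_t(w)|\le C(1+|w|)/t^2$. Since $\kappa<\infty$, the map $F$ is well defined and continuous. Now perturb the output to $Y^\lambda+\eta U$, where $U$ is a bounded function of $(X,Y^\lambda)$. The score bound holds uniformly for $|\eta|\le1$, so we may differentiate under the $t$-integral. Optimality gives
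$$2\lambda\,\mathbb E\langle U,F(Y^\lambda)-X\rangle=0$$
for every such $U$. Thus $X=F(Y^\lambda)$, which also proves that the plan is unique.

Finally, $\pi^\lambda$ is an optimal coupling of its own marginals. The last claim of (a) follows from (F3).

(b) If $\rho$ is not carried by $\operatorname{supp}\nu$, Lemma A.2(b) gives $\mathrm{KL}(\rho_t\|\nu_t)\ge c/t^2$ for some $c>0$ and all small $t$. Hence $\mathcal D(\rho)=\infty$. ∎

### A.5. Compactness

The next proof uses the maximal coupling construction of Griffeath (1975).

**Lemma A.3.** *If $\mathcal D(\rho)\le\delta^{\beta+1}$ with $0\le\delta\le T$, then $\mathcal W_p(\rho,\nu)\le C\delta$.*

*Proof.* We may assume $\delta>0$. Since KL is nonincreasing in $t$, for $t\le T$ we have
$$\mathrm{KL}(\rho_t\|\nu_t)\le C(\delta/t)^{2q},\qquad\mathrm{TV}(\rho_t,\nu_t)\le C(\delta/t)^q. \tag{5}$$

Let $t_j=2^j\delta$ for $0\le j\le n$, where $t_n\le T<2t_n$. Take $Y\sim\rho$ and let $B_j$ be an independent Brownian motion evaluated at time $t_j^2$. Define
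$$c_j=\min(\rho_{t_j},\nu_{t_j}),\qquad\hat c_0=0,\qquad\hat c_j=c_{j-1}*\gamma_{(t_j^2-t_{j-1}^2)^{1/2}} .$$
Then $\hat c_j\le c_j$.

At step $j$, stop the chain $Y+B_j$ with probability $(c_j-\hat c_j)/(\rho_{t_j}-\hat c_j)$, evaluated at its current position. Let $\ell$ be the stopping index, with $\ell=\infty$ if the chain never stops. By induction, $Y+B_j$ has density

- $\rho_{t_j}-\hat c_j$ on $\{\ell\ge j\}$,
- $c_j-\hat c_j$ on $\{\ell=j\}$,
- $\rho_{t_j}-c_j$ on $\{\ell>j\}$.

In particular, $\mathbb P(\ell>j)=\mathrm{TV}(\rho_{t_j},\nu_{t_j})\le C2^{-jq}$.

Repeat the construction for a chain $Y'+B'_j$ with $Y'\sim\nu$. The stopping index and stopped position have the same joint law for both chains. We can thus couple the chains so that they share $\ell$, and $Y+B_\ell=Y'+B'_\ell$ when $\ell<\infty$.

For $r\in(p/q,1)$, Hölder's inequality gives
$$\mathbb E\big[|Y-Y'|^p;\ \ell=j\big]\le Ct_j^p\,\mathbb P(\ell=j)^r\le C\delta^p\,2^{j(p-rq)} .$$
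These terms sum to at most $C\delta^p$.

On $\{\ell=\infty\}$, use $|Y-Y'|\le2R+\operatorname{dist}(Y,\operatorname{supp}\nu)$. This event has probability at most $C\delta^q\le C\delta^p$. By Lemma A.2(b) and (5) at $t=\delta$, the distance has $L^2$ norm at most $C\delta$. So this event also contributes at most $C\delta^p$. ∎

**Lemma A.4.** *For small $\lambda$, we have $\mathcal D(\rho^\lambda)\le C\lambda h$. One can write $Y^\lambda=Y'+hZ^\lambda$, where $Y'\sim\nu$ depends on $\lambda$ and $\|Z^\lambda\|_p\le C$. Every sequence $\lambda\to0$ has a subsequence along which*
$$(X,Y',Z^\lambda)\Rightarrow(X,Y,\bar Z),$$
*where $\mathrm{Law}(X,Y)$ is an OT plan.*

*Proof.* Define $\delta$ by $\delta^{\beta+1}=\mathcal D(\rho^\lambda)$. This is at most $\lambda\,\mathrm{OT}$, so $\delta\le T$ for small $\lambda$. By Lemma A.3 and gluing, choose $Y'\sim\nu$ with $\|Y^\lambda-Y'\|_p\le C\delta$. Expanding the square gives
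$$\mathbb E|X-Y^\lambda|^2\ge\mathbb E|X-Y'|^2-2\,\mathbb E\langle X-Y',Y^\lambda-Y'\rangle\ge\mathrm{OT}-4R\,\mathbb E|Y^\lambda-Y'| . \tag{6}$$
Since $\mathcal L^\lambda(\pi^\lambda)\le\lambda\,\mathrm{OT}$, we obtain $\delta^{\beta+1}\le C\lambda\delta$. Thus $\delta\le Ch$, which gives both bounds and tightness. The first inequality in (6) also yields $\mathbb E|X-Y'|^2\le\mathrm{OT}+Ch$, so the limit plan is optimal. ∎

### A.6. Lower semi-continuity of the rescaled loss

Fix a subsequence as in Lemma A.4, and take $u$ from (F3) for its limit plan. Put
$$A_y=\partial u(y),\qquad b(y)=\mathbb E[X\mid Y=y]\in A_y .$$
Let $N_y$ be the range of $\mathrm{Cov}(X\mid Y=y)$ and $P_y$ the orthogonal projection onto $N_y$. Then $X-b(Y)\in N_Y$ almost surely. Define
$$Z=P_Y\bar Z .$$

Let $\Pi_A$ denote the projection onto a closed convex set $A$, and let $u^*$ be the convex conjugate of $u$. The Moreau envelope $u_r(w)=\min_z\{u(z)+|w-z|^2/(2r)\}$ is $C^1$ and $R$-Lipschitz. By duality,
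$$\nabla u_r(y+rz)=\arg\min_x\Big\{\tfrac1r\big(u^*(x)+u(y)-\langle x,y\rangle\big)+\tfrac12|x-z|^2\Big\}.$$
The first term is nonnegative, lower semi-continuous, and zero exactly on $A_y$. Comparing with $x=\Pi_{A_y}z$ shows that
$$\nabla u_r(y+rz)\to\Pi_{A_y}z\qquad(r\to0). \tag{7}$$
The left side is a proximal map in $z$, hence $1$-Lipschitz. So for each $y$ the convergence is locally uniform in $z$.

We first show that only the component $Z$ lowers the cost.

**Lemma A.5.** *Along the subsequence, $\mathbb E\langle X-Y',Z^\lambda\rangle\to\mathbb E\langle X-b(Y),Z\rangle$.*

*Proof.* By uniform integrability, the limit is $\mathbb E\langle X-Y,\bar Z\rangle$. It suffices to prove that $\mathbb E\langle Y,\bar Z\rangle=\mathbb E\langle b(Y),\bar Z\rangle=0$.

For $f(y)=e^{i\langle\xi,y\rangle}$, bound (5) gives
$$|\mathbb Ef(Y^\lambda)-\mathbb Ef(Y')|\le2e^{T^2|\xi|^2/2}\,\mathrm{TV}(\rho_T^\lambda,\nu_T)=O(h^q)=o(h).$$
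Also $|f(y+z)-f(y)-\nabla f(y)\cdot z|\le C_\xi|z|^p$. Dividing by $h$ and passing to the limit yields
$$\mathbb E\big[\nabla f(Y)\cdot\bar Z\big]=0 .$$
Trigonometric polynomials approximate any $C^1$ function and its gradient uniformly on $B_R$. The identity therefore holds for all $f\in C^1(\mathbb R^d)$. Taking $f=|y|^2/2$ proves the first claim.

Next take $f(y)=u_r(y+r\phi(y))$, with $\phi$ a smooth vector field, and let $r\to0$. By (7) and dominated convergence,
$$\mathbb E\langle\Pi_{A_Y}\phi(Y),\bar Z\rangle=0 .$$
Finally let $\phi\to b$ $\nu$-almost everywhere. The projections are bounded by $R$ and converge to $b(Y)$, which proves the second claim. ∎

The next lemma reads the component along $N_y$ from the output, without knowing the base point $y$.

**Lemma A.6.** *There are continuous maps $\Phi_h:\mathbb R^d\to\mathbb R^d$ with the following property. Suppose that $h_n\to0$, $Y_n\sim\nu$ and $(X_n,Y_n,V_n)\Rightarrow(\hat X,\hat Y,V)$. Then, for $W_n=Y_n+h_nV_n$,*
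$$\big(X_n,W_n,\Phi_{h_n}(W_n)\big)\Rightarrow(\hat X,\hat Y,P_{\hat Y}V).$$

*Proof.* The mean of a compactly supported law lies in the relative interior of the convex hull of its support. So, for $\nu$-almost every $y$, the set $A_y-b(y)$ contains a neighbourhood of $0$ in $N_y$.

The sets $L(A_y-b(y))$ increase with $L$. The closure of their union is a convex cone $C_y$ containing $N_y$. Since $C_y+N_y=C_y$, we have $z-\Pi_{C_y}z\perp N_y$. Consequently,
$$P_y\,\Pi_{L(A_y-b(y))}z\to P_y\Pi_{C_y}z=P_yz\qquad(L\to\infty), \tag{8}$$
locally uniformly in $z$.

Fix $\eta>0$. By Lusin's theorem, there are continuous $\tilde b,\tilde P$ that equal $b,P$ outside a set of $\nu$-measure at most $\eta$. Define
$$\Phi_{h,L}(w)=L\,\tilde P_w\Big[\nabla u_{Lh}\big(w+Lh\,\tilde b(w)\big)-\tilde b(w)\Big].$$
At $w=y+hz$, the argument of $\nabla u_{Lh}$ equals $y+Lh(\tilde b(w)+z/L)$. For $y$ outside the exceptional set, (7) gives, as $h\to0$,
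$$\Phi_{h,L}(y+hz)\to L\,P_y\big[\Pi_{A_y}(b(y)+z/L)-b(y)\big]=P_y\,\Pi_{L(A_y-b(y))}z,$$
locally uniformly in $z$. By (8), we can choose $L$ so that, for all sufficiently small $h$,
$$\nu\Big\{y:\sup_{|z|\le1/\eta}|\Phi_{h,L}(y+hz)-P_yz|>\eta\Big\}\le3\eta .$$
Define $\Phi_h$ by letting $\eta\to0$ sufficiently slowly as $h\to0$.

Since $Y_n\sim\nu$ and $V_n$ is tight, $\Phi_{h_n}(W_n)-P_{Y_n}V_n\to0$ in probability. Replacing $P$ by the continuous $\tilde P$ changes $P_{Y_n}V_n$ and $P_{\hat Y}V$ with probability at most $\eta$, uniformly in $n$. The continuous mapping theorem, followed by $\eta\to0$, finishes the proof. ∎

**Lemma A.7.** *The triple $(X,Y,Z)$ is admissible, $\mathbb E[Z\mid Y]=0$, and along the subsequence*
$$\liminf\frac{\mathcal L^\lambda(\pi^\lambda)-\lambda\,\mathrm{OT}}{\lambda h}\ge J(X,Y,Z).$$

*Proof.* Fix $s>0$. The variables $Y'+h(Z^\lambda+s\varepsilon)$ and $Y'+hs\varepsilon$ have laws $\rho^\lambda_{sh}$ and $\nu_{sh}$. Apply the map $w\mapsto(w,\Phi_h(w))$ to both. Lemma A.6 and (F1) give
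$$\liminf\mathrm{KL}(\rho^\lambda_{sh}\|\nu_{sh})\ge\mathrm{KL}\big(\mathrm{Law}(Y,Z+sP_Y\varepsilon)\,\big\|\,\mathrm{Law}(Y,sP_Y\varepsilon)\big)\ge K_s(Z).$$
The last step adds Gaussian noise in $N_Y^\perp$. Substituting $t=sh$ in $\mathcal D$ and applying Fatou's lemma, we get
$$\int_0^\infty s^\beta K_s(Z)\,ds\le\liminf\frac{\mathcal D(\rho^\lambda)}{\lambda h}<\infty. \tag{9}$$

Lemma A.2(b), applied conditionally on $Y$ with target $\delta_0$, now shows that $Z\in L^2$. Linear test functions in (F1) give $K_s(Z)\ge\|\mathbb E[Z\mid Y]\|_2^2/(2s^2)$. Since $\int_1^\infty s^{\beta-2}ds=\infty$, this forces $\mathbb E[Z\mid Y]=0$.

The limit in Lemma A.5 therefore equals $\mathbb E\langle X-Y,Z\rangle$. By (6),
$$\frac{\mathcal L^\lambda(\pi^\lambda)-\lambda\,\mathrm{OT}}{\lambda h}\ge\frac{\mathcal D(\rho^\lambda)}{\lambda h}-2\,\mathbb E\langle X-Y',Z^\lambda\rangle. \tag{10}$$
Combining this with (9) proves the claim. ∎

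### A.7. The limit problem

Take any admissible triple with finite $J$, and let $\tilde\pi=\mathrm{Law}(X,Y+hZ)$, with output law $\tilde\rho$. Data processing under $(y,z)\mapsto y+hz$ gives $\mathrm{KL}(\tilde\rho_{sh}\|\nu_{sh})\le K_s(Z)$. Expanding the cost and using dominated convergence, we obtain
$$\mathcal L^\lambda(\tilde\pi)\le\lambda\,\mathrm{OT}+\lambda h\,\big(J(X,Y,Z)+o(1)\big). \tag{11}$$
Together with Lemma A.7, this shows that the triple of Section A.6 minimizes $J$. Every sequence $\lambda\to0$ has a subsequence to which this applies, so (3) holds.

**Lemma A.8.** *For every minimizer of $J$, the input $X$ is a function of $(Y,Z)$. The minimizer is unique in law.*

*Proof.* Let $U=X-\mathbb E[X\mid Y,Z]$. For $|\eta|\le1$, put
$$Z^\eta=Z+\eta U,\qquad W_s=Z^\eta+s\varepsilon,\qquad k_s(\eta)=K_s(Z^\eta).$$
Apply Lemma A.2(d) conditionally on $Y$, with target $\delta_0$. This gives
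$$k_s'(\eta)=s^{-2}\,\mathbb E\big\langle U,\mathbb E[Z^\eta\mid Y,W_s]\big\rangle. \tag{12}$$
In particular, $k'_s(0)=0$, because $\mathbb E[U\mid Y,Z,\varepsilon]=0$.

To differentiate $J$, we need a bound on $s^\beta|k_s'(\eta)|$ that is integrable in $s$ and uniform in $\eta$. For $s\le1$, the bound $|k'_s|\le C/s^2$ from (12) suffices, since $\beta>1$.

For $s\ge1$, let $m_s=\|\mathbb E[Z^\eta\mid Y,W_s]\|_2^2$. This quantity is nonincreasing in the noise level. By (F2),
$$k_{s/2}(\eta)=\int_{s/2}^\infty m_r\,r^{-3}\,dr\ge m_s/s^2 .$$
Set $\bar k_s=\sup_{|\eta|\le1}k_s(\eta)$, which is at most $C/s^2$. In (12) we may replace $U$ by $\mathbb E[U\mid Y,W_s]$. Lemma A.2(c) and Young's inequality then give
$$|k_s'(\eta)|\le Cs^{-3}\sqrt{m_s}\le Cs^{-2}\sqrt{\bar k_{s/2}}\le2^{-\beta-2}\,\bar k_{s/2}+Cs^{-4}. \tag{13}$$
Hence $\bar k_s\le k_s(0)+2^{-\beta-2}\bar k_{s/2}+Cs^{-4}$. Multiply by $s^\beta$ and integrate over $[1,M]$. Since $\beta<3$,
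$$\int_1^Ms^\beta\bar k_s\,ds\le C+\frac12\int_{1/2}^Ms^\beta\bar k_s\,ds,$$
with $C$ independent of $M$. Thus $\int_{1/2}^\infty s^\beta\bar k_s\,ds<\infty$, and (13) is the required bound.

We can now differentiate under the integral:
$$0=\frac d{d\eta}J(X,Y,Z^\eta)\Big|_{\eta=0}=-2\,\mathbb E\langle X-Y,U\rangle=-2\,\mathbb E|U|^2 .$$
This proves the first claim.

Given two minimizers, consider the equal mixture of their laws, which is admissible. By Lemma A.2(a), the mixture is also a minimizer, and the two laws of $(Y,Z+s\varepsilon)$ agree for almost every $s$. So the two laws of $(Y,Z)$ agree. The first claim, applied to the mixture, gives a single function $f$ with $X=f(Y,Z)$ under both minimizers. Hence they coincide. ∎

### A.8. Finish of the proof

*Proof of Theorems A.1 and 3.2.* Let $(X,Y,Z)$ be the unique minimizer of $J$. The limits below depend only on its law, so it suffices to argue along the subsequence of Section A.6.

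**Part (a).** Lemma A.4 gives $\pi^\lambda\Rightarrow\pi^0=\mathrm{Law}(X,Y)$. We claim that three conditions are equivalent: the pair is not lossy, $v=0$, and $J^*=0$.

- If the pair is not lossy, then $v=0$ by definition.
- If $v=0$, then $\mathbb E\langle X-Y,Z\rangle=0$, because $\mathbb E[Z\mid Y]=0$. Thus $J^*\ge0$. The choice $Z=0$ always gives $J^*\le0$.
- If $J^*=0$, every OT plan together with $Z=0$ is a minimizer. Each is then invertible by Lemma A.8.

**Part (c).** The upper bound $\mathcal W_1(\rho^\lambda,\nu)\le Ch$ follows from Lemma A.4. Inequality (6) holds for any coupling with $Y'\sim\nu$. Combining it with (3) gives
$$4R\,\mathcal W_1(\rho^\lambda,\nu)\ge h\,(-J^*+o(1)),$$
and $J^*<0$ for a lossy pair. For other pairs, $X=b(Y)$. The left side of (10) is nonpositive, so Lemma A.5 gives $\mathcal D(\rho^\lambda)=o(\lambda h)$. Lemma A.3 then gives $\mathcal W_1(\rho^\lambda,\nu)=o(h)$.

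**Part (b): the limiting curve.** By (F4), $e$ is nondecreasing, continuous on $(0,\infty)$, and upper semi-continuous at $0$. Lemma A.8 gives $e(0)=0$, so $e$ is continuous at $0$. Lemma A.2(c), with $U=X-b(Y)$, gives
$$0\le v-e(\theta)\le4R^2\|Z\|_2^2/\theta^2 .$$
Thus $e$ extends continuously with $e(\infty)=v$.

**Part (b): upper bound.** Fix $\theta\in(0,\infty)$ and write $e_\lambda(\theta)=\mathrm{mmse}(X\mid Y^\lambda+\theta h\varepsilon)$. Apply Lemma A.6 with $V_n=Z^\lambda+\theta\varepsilon$. By upper semi-continuity,
$$\limsup e_\lambda(\theta)\le\mathrm{mmse}(X\mid Y,Z+\theta P_Y\varepsilon)=e(\theta).$$
The equality holds because $Z\in N_Y$ and, given $Y$, the noise $(I-P_Y)\varepsilon$ is independent of $(X,Z,P_Y\varepsilon)$.

**Part (b): lower bound.** Fix $\eta>0$. Since $X$ is a function of $(Y,Z)$, we can choose a continuous $B_R$-valued $\varphi$, and then $s\in(0,\theta)$, such that
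$$\|X-\varphi(Y,Z+sP_Y\varepsilon)\|_2<\eta .$$
Define
$$\varphi_h(w)=\varphi(w,\Phi_h(w)),\qquad W=Y^\lambda+sh\varepsilon,\qquad\tilde W=Y+h(Z+s\varepsilon).$$
By Lemma A.6, for small $\lambda$,
$$\|X-\varphi_h(W)\|_2\le\eta,\qquad\|X-\varphi_h(\tilde W)\|_2\le\eta. \tag{14}$$

By (3) and (11), the plan $\mathrm{Law}(X,Y+hZ)$ has excess loss $o(\lambda h)$. Total variation is nonincreasing in the noise level, and $\int_0^{sh}\omega_t\,dt\ge c_s\lambda h$ with $c_s>0$. Hence (4) gives
$$\mathrm{TV}(\mathrm{Law}\,W,\mathrm{Law}\,\tilde W)\to0 .$$

Let $\xi\sim\gamma_{h\sqrt{\theta^2-s^2}}$ be independent of everything else. The laws of $(\varphi_h(W),W+\xi)$ and $(\varphi_h(\tilde W),\tilde W+\xi)$ also differ by $o(1)$ in total variation. Using (F4) and (14),
$$\begin{aligned}\sqrt{e_\lambda(\theta)}&\ge\sqrt{\mathrm{mmse}(\varphi_h(W)\mid W+\xi)}-\eta\\&\ge\sqrt{\mathrm{mmse}(\varphi_h(\tilde W)\mid\tilde W+\xi)}-\eta-o(1)\\&\ge\sqrt{\mathrm{mmse}(X\mid\tilde W+\xi)}-2\eta-o(1).\end{aligned}$$
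The pair $(X,\tilde W+\xi)$ has the law of $(X,Y+h(Z+\theta\varepsilon))$. This observation is a function of $(Y,Z+\theta\varepsilon)$, so the last mmse is at least $e(\theta)$. Letting $\eta\to0$ proves $e_\lambda(\theta)\to e(\theta)$.

**Part (b): general noise levels.** Monotonicity of $e_\lambda$ and continuity of $e$ give the claim whenever $\tau/h\to\theta\in[0,\infty)$. They also give the lower bound $v$ when $\tau/h\to\infty$. In that case $\tau\to0$ implies $(X,Y^\lambda+\tau\varepsilon)\Rightarrow(X,Y)$, and (F4) gives the matching upper bound. ∎

## B. The explicit decoder

*Proof of Proposition 3.3.* In both cases $\kappa<\infty$, so $X=F(Y^\lambda)$. Let $I_t=\mathbb E_{\rho^\lambda_t}|g_t|^2$. We compare $F_\tau(Y^\lambda+\tau\varepsilon)$ with $F(Y^\lambda)$ at each noise level.

For $t<\tau$, the omitted integrand has $L^2$ norm at most $\omega_t\sqrt{I_t}$, by Jensen's inequality.

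For $t\ge\tau$, condition on $Y^\lambda=y$, and let $\varepsilon'$ be an independent copy of $\varepsilon$. The map
$$\varepsilon\mapsto\mathbb E_{\varepsilon'}\,g_t\big(y+\tau\varepsilon+\sqrt{t^2-\tau^2}\,\varepsilon'\big)$$
is obtained from $\varepsilon\mapsto g_t(y+t\varepsilon)$ by multiplying the Hermite component of degree $k$ by $(\tau/t)^k$. Its constant component is the expectation appearing in (2). After averaging over $y$, the remaining components have $L^2$ norm at most $(\tau/t)\sqrt{I_t}$. Therefore
$$\mathcal E\le\tau\sqrt d+\frac1{2\lambda}\int_0^T\omega_t\min(1,\tau/t)\sqrt{I_t}\,dt. \tag{15}$$
With $\Omega_t=\int_0^t\omega_s\,ds$, fact (F2) and Fubini's theorem give
$$\int_0^Tt\,\Omega_tI_t\,dt\le\mathcal D(\rho^\lambda). \tag{16}$$

(a) By Cauchy–Schwarz, (16) and Lemma A.4, the integral in (15) is at most
$$C\sqrt{\lambda h}\,\Big(\int_0^\infty t^{\beta-2}\min(1,\tau^2/t^2)\,dt\Big)^{1/2}\le C\sqrt{\lambda h}\;\tau^{(\beta-1)/2}.$$
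Dividing by $\lambda=h^\beta$ gives the claim.

(b) Since $\mathcal L^\lambda(\pi^\lambda)\le4R^2\lambda$, we have $\|Y^\lambda\|_2\le3R$ and $\mathcal D(\rho^\lambda)\le4R^2\lambda$. Lemma A.2(d) then gives $I_t\le C$ on $[t_0,T]$. So the interval $[t_0,t_0+\lambda]$ contributes at most $C\tau\lambda$ to the integral in (15).

On the remaining interval, $\Omega_t\ge c(t-t_0)$. By Cauchy–Schwarz and (16), it contributes at most $C\tau\sqrt{\lambda\log(1/\lambda)}$. Dividing by $\lambda$ finishes the proof. ∎

## C. Lower-dimensional targets are lossy

Suppose that $\mu$ has a density and that $\nu$ gives positive mass to a $C^2$ submanifold of dimension less than $d$. We show that no OT plan is invertible, using the classical parametrization of monotone sets. If $\nu$ has an atom the claim is immediate, so assume $d\ge2$.

After a rotation, $\nu$ gives positive mass to a graph $H=\{(z,\phi(z))\}$ with $\phi\in C_c^2(\mathbb R^{d-1})$. Consider pairs $(x,y)$ in the support of an OT plan with $x=(x',x_d)$ and $y=(z,\phi(z))\in H$. For a large constant $\Lambda$, set
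$$\zeta=x'+x_d\nabla\phi(z)+\Lambda z .$$
For two such pairs, Taylor's formula and monotonicity of the support give
$$\langle\zeta-\bar\zeta,z-\bar z\rangle\ge\langle x-\bar x,y-\bar y\rangle+(\Lambda-C)|z-\bar z|^2\ge|z-\bar z|^2 .$$
Thus $z$ is a Lipschitz function of $\zeta$, which we extend to $\mathbb R^{d-1}$. It follows that $x=\Psi(\zeta,x_d)$ for a locally Lipschitz map $\Psi:\mathbb R^d\to\mathbb R^d$.

If the plan were invertible, then on $\{Y\in H\}$ the coordinate $x_d$ would almost surely be a Borel function of $\zeta$. The graph of this function is Lebesgue-null, and so is its image under $\Psi$. The input would then lie in a null set with probability at least $\nu(H)>0$. This contradicts the assumption that $\mu$ has a density. ∎
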